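# AVERAGE OPTIMALITY IN SEMI-MARKOV CONTROL MODELS BY A SINGLE MONOTONE ITERATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider semi-Markov control models on Borel spaces, where neither bounded costs nor compact action sets are required. Vega-Amaya [10, Theorem (5.3)] gave conditions under which such a model satisfies the average cost (AC) optimality inequality and has an AC optimal stationary policy. His theorem follows the vanishing discount method of Sennott [8], Schäl [7] and Hernández-Lerma [4]. For semi-Markov results under other hypotheses, see [6, 11].

The proofs by this method known to us, including the later discrete-time treatments of Feinberg, Kasyanov and their coauthors [1, 2, 3], take two limits in succession. The first solves each discounted problem, the second lets the discount vanish, and a Tauberian theorem then identifies the optimal cost. Here we take one limit. We run a value iteration from zero, lowering the discount rate at every step and never letting the iterates decrease. They stay below the relative discounted values, and their limit solves the optimality inequality. No discounted problem has to be solved: we use neither the discounted optimality equation, nor discount optimal policies, nor measurability of the discounted value function.

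The iteration gives two results.

- Theorem (5.3) is the theorem of [10], with exactly its hypotheses and conclusions. The proof also shows that these hypotheses, as printed, force the optimal average cost to be zero.
- Theorem (5.4) covers positive optimal costs. It uses the customary relative value $V_\alpha-\inf V_\alpha$ of [4, 7]. It requires a different normalizing constant and two uniformity conditions on the holding times, which correspond to properties used in [10, Remark (3.2)]. Examples show that the constant must change and that the first condition cannot be dropped.

Several ingredients are borrowed. Increasing approximations and nested compact level sets are standard and appear in [10]. The use of the Arsenin–Kunugui theorem follows [3]; it is the only non-elementary result we quote. Building a nonnegative solution from below is in the spirit of Willems' available storage [12]. The step we have not found elsewhere is the merging of the two limits, in Lemma (5.5).

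Sections 2 and 3 describe the model and the criteria. Section 4 contains the little that is needed about discounting, and Section 5 proves the theorems. Two auxiliary proofs are given in the Appendix.

## 2. The semi-Markov control model

Write $M^+(S)$ for the Borel functions from a Borel space $S$ to $[0,\infty)$.

**Definition (2.1).** A semi-Markov control model consists of:

a. nonempty Borel spaces $X$ of states and $A$ of actions;

b. sets $A(x)\subset A$ such that $K:=\{(x,a):a\in A(x)\}$ is Borel and the set $\mathbf F$ of Borel maps $f$ with $f(x)\in A(x)$ for all $x$ is nonempty;

c. a stochastic kernel $Q$ on $X$ given $K$;

d. distribution functions $F(\cdot|x,a,y)$ on $[0,\infty)$, Borel in $(x,a,y)\in K\times X$;

e. a lump cost $D\in M^+(K)$ and a cost rate $d\in M^+(K)$.

A policy $\pi=(\pi_n)$ draws $a_n\in A(x_n)$ from a stochastic kernel given the history $(x_0,a_0,\dots,x_n)$. The state $x_{n+1}$ is then drawn from $Q(\cdot|x_n,a_n)$. Given all states and actions, the holding times are independent, and $\delta_{n+1}$ has distribution function $F(\cdot|x_n,a_n,x_{n+1})$. Expectation from $x_0=x$ is denoted by $E^\pi_x$. The stationary policies are those of the form $a_n=f(x_n)$ with $f\in\mathbf F$.

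For $\alpha\in(0,1)$ and Borel $u:X\to[0,\infty]$, put

$$H(t|x,a):=\int F(t|x,a,y)\,Q(dy|x,a),\qquad L_\alpha(x,a,y):=\int e^{-\alpha t}F(dt|x,a,y),$$

$$Qu(x,a):=\int u(y)\,Q(dy|x,a),\qquad Q_\alpha u(x,a):=\int L_\alpha(x,a,y)\,u(y)\,Q(dy|x,a).$$

The mean holding time and its discounted version are

$$\tau(x,a):=\int_0^\infty[1-H(t|x,a)]\,dt,\qquad \tau_\alpha(x,a):=\int_0^\infty e^{-\alpha t}[1-H(t|x,a)]\,dt.$$

Thus $Q_\alpha1=1-\alpha\tau_\alpha$. As $\alpha\downarrow0$, we have $L_\alpha\uparrow1$ and $\tau_\alpha\uparrow\tau$ pointwise. Let $\Delta_\alpha:=\sup_K Q_\alpha1$.

**Assumption (2.2).** There are positive constants $\varepsilon,\theta,M$ such that $1-H(\theta|x,a)\ge\varepsilon$ and $\tau(x,a)\le M$ on $K$.

This combines Assumptions (2.3) and (5.1)(a) of [10], and is in force from now on. It gives

$$\varepsilon\theta\le\tau\le M,\qquad 0\le 1-\Delta_\alpha=\alpha\inf_K\tau_\alpha\le\alpha M.\tag{2.1}$$

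## 3. Performance criteria

Let $C:=D+\tau d$ and $C_\alpha:=D+\tau_\alpha d$, so that $C_\alpha\uparrow C$ as $\alpha\downarrow0$. Put $Z_n:=\sum_{k<n}C(x_k,a_k)$ and $T_n:=\delta_1+\dots+\delta_n$. The **expected average cost** and its infimum are

$$\phi(\pi,x):=\limsup_n\frac{E^\pi_xZ_n}{E^\pi_xT_n},\qquad j^*:=\inf_{\pi,x}\phi(\pi,x).$$

Here $E^\pi_xT_n=E^\pi_x\sum_{k<n}\tau(x_k,a_k)$ lies between $n\varepsilon\theta$ and $nM$.

With $\xi_k:=L_\alpha(x_k,a_k,x_{k+1})$, the **discounted cost** is

$$V_\alpha(\pi,x):=E^\pi_x\sum_{n\ge0}e^{-\alpha T_n}C_\alpha(x_n,a_n)=E^\pi_x\sum_{n\ge0}\xi_0\cdots\xi_{n-1}C_\alpha(x_n,a_n).\tag{3.1}$$

Set $V_\alpha(x):=\inf_\pi V_\alpha(\pi,x)$ and $m_\alpha:=\inf_xV_\alpha(x)$. When $m_\alpha<\infty$, set $h_\alpha:=V_\alpha-m_\alpha\ge0$.

The following comparison of the two criteria is needed only for Theorem (5.4). Its proof is in the Appendix.

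**LEMMA (3.1).** *If $\sup_{K\times X}L_\alpha<1$, then $\kappa_\alpha\,\alpha m_\alpha\le j^*$, where $\kappa_\alpha:=\inf_K\tau_\alpha/\tau>0$.*

## 4. The discounted case

The continuity and compactness conditions are those of [10].

**Assumption (4.1).** For each $x\in X$:

a. $D(x,\cdot)$ and $d(x,\cdot)$ are lower semicontinuous (l.s.c.) on $A(x)$;

b. $Qv(x,\cdot)$ is l.s.c. for each bounded $v\in M^+(X)$;

c. $F(t|x,\cdot,y)$ is continuous for all $t$ and $y$;

d. $\{a\in A(x):D(x,a)\le r\}$ is compact for each real $r$.

Their routine consequences are proved in the Appendix.

**PROPOSITION (4.2).** *Under Assumption (4.1), $C_\alpha$ and $Q_\alpha u$ are l.s.c. in $a$ for every Borel $u:X\to[0,\infty]$, and $\tau_\alpha$ and $H(t|\cdot)$ are continuous in $a$.*

Questions of measurability are settled by a classical theorem [5, Theorem 18.18].

**THEOREM (4.3)** (Arsenin–Kunugui). *If $B\subset X\times A$ is Borel and all its $x$-sections are $\sigma$-compact, then its projection on $X$ is Borel, and $B$ contains the graph of a Borel map defined on that projection.*

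Call a Borel function $G:K\to(-\infty,\infty]$ *inf-compact* if $\{a\in A(x):G(x,a)\le r\}$ is compact for all $x$ and all real $r$. Then $\min_aG(x,a)$ is attained. It is Borel in $x$, because $\{\min_aG\le r\}$ is the projection of $\{G\le r\}$. By Assumption (4.1)(d), a Borel function is inf-compact if it is l.s.c. in $a$ and bounded below by $D$ minus a constant.

From dynamic programming we need only the easy half of Bellman's principle.

**LEMMA (4.4).** *If $m_\alpha<\infty$ and $u$ is a Borel function with $0\le u\le h_\alpha$, then*

$$\inf_{a\in A(x)}\{C_\alpha+Q_\alpha u-\alpha m_\alpha\tau_\alpha\}(x,a)\le h_\alpha(x)\qquad\forall x\in X.$$

*Proof.* After the first transition, a policy $\pi$ continues as some policy started at $x_1$, and so costs at least $V_\alpha(x_1)\ge m_\alpha+u(x_1)$. By (3.1),

$$V_\alpha(\pi,x)\ge\int\{C_\alpha+Q_\alpha(m_\alpha+u)\}(x,a)\,\pi_0(da|x).$$

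Since $Q_\alpha m_\alpha=m_\alpha-\alpha m_\alpha\tau_\alpha$, it remains to subtract $m_\alpha$ and take the infimum over $\pi$. ∎

## 5. The average case

As in [10], let

$$g^L:=\liminf_{\alpha\downarrow0}(1-\Delta_\alpha)m_\alpha,\qquad g^U:=\limsup_{\alpha\downarrow0}(1-\Delta_\alpha)m_\alpha,\qquad g_\alpha:=V_\alpha-(1-\Delta_\alpha)m_\alpha.$$

The remaining hypotheses of [10] are the following.

**Assumption (5.1).** $j^*<\infty$, and for some $\rho>0$ the functions $V_\alpha$, $\alpha<\rho$, are finite and satisfy $\sup_{\alpha<\rho}g_\alpha(x)<\infty$ for each $x$.

For the second theorem we replace them by:

**Assumption (5.2).**

a. Assumption (5.1) holds with $h_\alpha$ in place of $g_\alpha$;

b. $\tau_\alpha\to\tau$ uniformly on $K$ as $\alpha\downarrow0$;

c. $\sup_{K\times X}L_\alpha<1$ for each $\alpha$.

**THEOREM (5.3).** *Let Assumptions (2.2), (4.1) and (5.1) hold, and put $\lambda:=g^L$. Then:*

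a. *some $g\in M^+(X)$ satisfies $g(x)\ge\min_{a\in A(x)}\{C+Qg-\lambda\tau\}(x,a)$ for all $x$;*

b. *some $f^*\in\mathbf F$ satisfies $g(x)\ge\{C+Qg-\lambda\tau\}(x,f^*(x))$ for all $x$;*

c. *$\phi(f^*,x)=g^L=g^U=j^*$ for all $x$, so $f^*$ is AC optimal. This common value is $0$.*

**THEOREM (5.4).** *Let Assumptions (2.2), (4.1) and (5.2) hold. Then $\lambda:=\lim_{\alpha\downarrow0}\alpha m_\alpha$ exists, statements (a) and (b) above hold with this $\lambda$, and $\phi(f^*,x)=\lambda=j^*$ for all $x$.*

Both theorems come from one lemma.

**LEMMA (5.5).** *Let Assumptions (2.2) and (4.1) hold. Let $\alpha_n\downarrow0$ be such that $m_{\alpha_n}<\infty$ and $\alpha_nm_{\alpha_n}\to\lambda<\infty$. Suppose that, for each $x$, $\liminf_nh_{\alpha_n}(x)<\infty$ and $\lambda\tau(x,\cdot)$ is continuous. Then (a) and (b) hold with this $\lambda$, and $\phi(f^*,x)\le\lambda$ for all $x$.*

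*Proof.* Let $\eta_n:=M\sup_{k\ge n}|\alpha_km_{\alpha_k}-\lambda|$, so that $\eta_n\downarrow0$. Starting from $u_0:=0$, define

$$G_n:=C_{\alpha_n}+Q_{\alpha_n}u_n-\lambda\tau-\eta_n,\qquad u_{n+1}(x):=\max\Big\{u_n(x),\ \min_{a\in A(x)}G_n(x,a)\Big\}.\tag{5.1}$$

If $u_n$ is Borel, then $G_n$ is Borel, l.s.c. in $a$ by Proposition (4.2), and at least $D-\lambda M-\eta_0$. Hence $G_n$ is inf-compact and $u_{n+1}$ is Borel.

We claim that

$$u_n\le h_{\alpha_k}\qquad\text{whenever }k\ge n.\tag{5.2}$$

This is clear for $n=0$. Assume it for $n$, and let $k\ge n$. Since $\alpha_k\le\alpha_n$ and $\alpha_km_{\alpha_k}\tau_{\alpha_k}\le\lambda\tau+\eta_n$, we have

$$G_n\le C_{\alpha_k}+Q_{\alpha_k}u_n-\alpha_km_{\alpha_k}\tau_{\alpha_k}.$$

Lemma (4.4) gives $\min_aG_n\le h_{\alpha_k}$. Hence $u_{n+1}\le h_{\alpha_k}$, and the claim follows.

By (5.2), $u_n$ increases to a Borel function $g\le\liminf_kh_{\alpha_k}<\infty$. By monotone convergence, $G_n$ increases to $G:=C+Qg-\lambda\tau$, which is therefore inf-compact. For each $x$, the compact sets

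$$\{a\in A(x):G_n(x,a)\le g(x)\}$$

decrease with $n$. They are nonempty, since $\min_aG_n\le u_{n+1}\le g$. Their intersection $\{a\in A(x):G(x,a)\le g(x)\}$ is thus nonempty and compact. This proves (a), and Theorem (4.3) applied to $\{(x,a)\in K:G(x,a)\le g(x)\}$ proves (b).

Finally, iterating (b) and using $g\ge0$ gives $E_x^{f^*}Z_n\le g(x)+\lambda E_x^{f^*}T_n$. As $E_x^{f^*}T_n\to\infty$, we obtain $\phi(f^*,x)\le\lambda$. ∎

*Proof of Theorem (5.3).* For small $\alpha$, (2.1) gives $\Delta_\alpha\ge1/2$. Since $m_\alpha\le V_\alpha$, it follows that $g_\alpha\ge\Delta_\alpha V_\alpha\ge V_\alpha/2$. So $V_\alpha(x)$ stays bounded as $\alpha\downarrow0$, and hence so do $m_\alpha$ and $h_\alpha(x)$. Consequently $\alpha m_\alpha\to0$ and, by (2.1), $g^L=g^U=0$. Lemma (5.5) applies with $\lambda=0$, for which its continuity condition is trivial. It yields (a), (b) and $0\le j^*\le\phi(f^*,x)\le0$. ∎

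*Proof of Theorem (5.4).* By Assumption (5.2)(b), Proposition (4.2) and (2.1), $\tau(x,\cdot)$ is continuous and $\kappa_\alpha\to1$. Lemma (3.1) then gives $\limsup_{\alpha\downarrow0}\alpha m_\alpha\le j^*<\infty$. Apply Lemma (5.5) along a sequence realizing $\lambda:=\liminf_{\alpha\downarrow0}\alpha m_\alpha$. We obtain (a), (b) and

$$j^*\le\phi(f^*,x)\le\liminf_{\alpha\downarrow0}\alpha m_\alpha\le\limsup_{\alpha\downarrow0}\alpha m_\alpha\le j^*.\qquad∎$$

**Remark (5.6).**

a. *The two uniformity conditions.* Assumption (5.2)(b) is asserted in [10, Remark (3.2)(a)]. It holds if the holding times have uniformly bounded second moments, because $\tau-\tau_\alpha\le\frac\alpha2\int t^2H(dt|\cdot)$.

Assumption (5.2)(c) holds if $F$ does not depend on $y$, for then $L_\alpha\le1-\varepsilon(1-e^{-\alpha\theta})$. The product formula for $V_\alpha$ used in [10, Remark (3.2)(b)] is (3.1) with $F$ replaced by $H$. This replacement leaves $\phi$ unchanged and preserves Assumptions (2.2) and (4.1), by Proposition (4.2). So both theorems also hold if $V_\alpha$ is defined by that formula, and condition (c) is then automatic.

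b. *The constant.* In Theorem (5.4), (2.1) gives $g^L=g^U=j^*\inf_K\tau$, so $g^L$ is in general not the optimal cost. For example, one state and one action with $D=1$, $d=0$ and holding time $2$ give $h_\alpha=0$, $g^L=1$ and $j^*=1/2$. For unit holding times the two constants agree, and conditions (b) and (c) are automatic.

c. *Assumption (5.2)(b) cannot be dropped.* Take one state, $A=\{0,1,\frac12,\frac13,\dots\}$, $D(a)=1+a$ and $d=0$. Under $a=0$ the holding time is $1$. Under $a=1/k$ it is $k+1$ with probability $1/k$, and $1$ otherwise. All other hypotheses of Theorem (5.4) hold, with $h_\alpha=0$.

Here $\tau(0)=1$ and $\tau(1/k)=2$, so the stationary policies have average costs $1$ and $(1+1/k)/2$. None attains $j^*=1/2$. In particular, uniform convergence of $\tau_\alpha$ and continuity of $\tau$ do not follow from Assumptions (2.2) and (4.1). Our proof of Theorem (5.3) uses neither property.

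## Appendix

*Proof of Proposition (4.2).* We use the usual Fatou argument for varying measures (cf. [9]). Fix $x$, and let $\psi(a,y)\in[0,\infty]$ be l.s.c. in $a$ and Borel in $y$. Given $a_i\to a$ in $A(x)$, put $v_k(y):=\min\{k,\inf_{i\ge k}\psi(a_i,y)\}$. By Assumption (4.1)(b),

$$\liminf_i\int\psi(a_i,y)\,Q(dy|x,a_i)\ge\liminf_iQv_k(x,a_i)\ge Qv_k(x,a).$$

The $v_k$ increase to a limit that is at least $\psi(a,\cdot)$. By monotone convergence, $a\mapsto\int\psi(a,y)\,Q(dy|x,a)$ is l.s.c.

Now $L_\alpha=\alpha\int_0^\infty e^{-\alpha t}F(t|\cdot)\,dt$ is positive, and it is continuous in $a$ by dominated convergence. The choice $\psi=L_\alpha u$ shows that $Q_\alpha u$ is l.s.c. The pairs $\psi=L_\alpha,\ 1-L_\alpha$ and $\psi=F(t|\cdot),\ 1-F(t|\cdot)$ show that $\tau_\alpha$ and $H(t|\cdot)$ are continuous. Hence $C_\alpha=D+\tau_\alpha d$ is l.s.c. ∎

*Proof of Lemma (3.1).* Let $\beta:=\sup L_\alpha<1$. Fix $\pi$ and $x$ with $\phi(\pi,x)<\infty$, and write $E$ for $E^\pi_x$. Then $EZ_n=O(n)$, so the tail costs

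$$W_n:=\sum_{k\ge n}\xi_n\cdots\xi_{k-1}C_\alpha(x_k,a_k)$$

satisfy $EW_n\le\sum_{k\ge0}\beta^kEZ_{n+k+1}=O(n)$. The conditional expectation of $W_n$ given the history up to $x_n$ is the discounted cost of some policy, so it is at least $m_\alpha$. Thus $m_\alpha<\infty$ and $w_n:=EW_n-m_\alpha\ge0$.

Put $\gamma:=\kappa_\alpha\alpha m_\alpha$ and $R_n:=EZ_n-\gamma ET_n$. In the identity

$$W_n-m_\alpha=C_\alpha(x_n,a_n)-m_\alpha(1-\xi_n)+\xi_n(W_{n+1}-m_\alpha),$$

condition on the history up to $x_{n+1}$, which determines $\xi_n\le\beta$, and then take expectations. Since $E(1-\xi_n)=\alpha E\tau_\alpha(x_n,a_n)\ge\alpha\kappa_\alpha E\tau(x_n,a_n)$, we get

$$w_n\le R_{n+1}-R_n+\beta w_{n+1}.$$

Suppose that $\phi(\pi,x)<\gamma$. Then $R_n\to-\infty$, so there is a last index $N$ at which $R_n$ is maximal. Both $w_n$ and $R_n$ are $O(n)$. Iterating from $N$ and summing by parts therefore gives

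$$0\le w_N\le(1-\beta)\sum_{k\ge0}\beta^k(R_{N+k+1}-R_N)<0,$$

a contradiction. Hence $\gamma\le\phi(\pi,x)$. ∎

## References

[1] E. A. Feinberg and P. O. Kasyanov, *MDPs with setwise continuous transition probabilities*, Oper. Res. Lett. **49** (2021) 734–740.

[2] E. A. Feinberg, P. O. Kasyanov and L. S. Paliichuk, *Average-cost MDPs with infinite state and action sets: new sufficient conditions for optimality inequalities and equations*, arXiv:2412.01594.

[3] E. A. Feinberg, P. O. Kasyanov and N. V. Zadoianchuk, *Average cost Markov decision processes with weakly continuous transition probabilities*, Math. Oper. Res. **37** (2012) 591–607.

[4] O. Hernández-Lerma, *Average optimality in dynamic programming on Borel spaces: unbounded costs and controls*, Systems Control Lett. **17** (1991) 237–242.

[5] A. S. Kechris, *Classical Descriptive Set Theory*, Springer-Verlag, New York, 1995.

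[6] F. Luque-Vásquez and O. Hernández-Lerma, *Semi-Markov control models with average costs*, Appl. Math. (Warsaw) **26** (1999) 315–331.

[7] M. Schäl, *Average optimality in dynamic programming with general state space*, Math. Oper. Res. **18** (1993) 163–172.

[8] L. I. Sennott, *Average cost semi-Markov decision processes and the control of queueing systems*, Probab. Engrg. Inform. Sci. **3** (1989) 247–272.

[9] R. Serfozo, *Convergence of Lebesgue integrals with varying measures*, Sankhyā Ser. A **44** (1982) 380–402.

[10] O. Vega-Amaya, *Average optimality in semi-Markov control models on Borel spaces: unbounded cost and controls*, Bol. Soc. Mat. Mexicana **38** (1993).

[11] Q. Wei and X. Guo, *New average optimality conditions for semi-Markov decision processes in Borel spaces*, J. Optim. Theory Appl. **153** (2012) 709–732.

[12] J. C. Willems, *Dissipative dynamical systems, Part I: General theory*, Arch. Rational Mech. Anal. **45** (1972) 321–351.
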